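\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fR}{\mathfrak{R}}

\title{Low-Rank Contextual Bandits with Finitely Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of low-rank matrix bandits in which an adaptive adversary offers $K$ actions per round. The result is sharp up to a power of $\log n$, where $n$ is the horizon. It covers every $K$, rank and matrix shape, once $n$ exceeds a polynomial in the dimensions. For $d\times d$ matrices of rank $r$ and polynomially large $K\ge d^2$, the minimax regret is of order $d^{5/4}r^{1/4}\sqrt n$. At rank one, earlier results left a gap between $d\sqrt n$ and $d^{3/2}\sqrt n$. Our lower bound hides a sequence of identification problems in the matrix, in such a way that the observations are exactly independent of their locations. Our upper bound follows from a new analysis of Thompson Sampling, whose potential function balances the entropy of a partition of the parameters against the covariance left inside its parts.
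\end{abstract}

\section{Introduction}

In a low-rank matrix bandit, each action is a matrix, and its expected reward is its inner product with an unknown matrix of low rank. The model describes decisions that pair two objects, such as a drug and a protein or a flight and a hotel \citep{jun19,lu21}. In such applications the available actions usually form a short list, which changes from round to round and may respond to earlier outcomes. Three kinds of regret bound apply to this situation. Suppose that the unknown matrix is $d\times d$ with rank $r$, and that there are $n$ rounds with $K$ actions each. Optimistic methods use the rank but not the number of actions, and give $\tilde O(d^{3/2}\sqrt{rn})$ \citep{lu21}. Methods for general reward classes use both but ignore linearity, and give $\tilde O(\sqrt{Kdrn})$ \citep{foster20,zhang22}. The nearly optimal rates of \citet{jin26} for linear bandits with adaptive action sets ignore the rank, and give $\tilde O(d^{3/2}\sqrt n)$ for polynomially large $K$. When $K=d^2$ and $r=1$, all three bounds are of order $d^{3/2}\sqrt n$, while the best lower bound is of order $d\sqrt n$. What is the correct rate, and how does it depend on the rank and the number of actions?

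We show that neither end of this range is correct, and we find the rate in every regime.

\paragraph{Contributions.} Let the unknown matrix be $d_1\times d_2$, with rank at most $r\le d_1\le d_2$. Write $D=d_1d_2$ for the ambient dimension and $q=rd_2$ for the order of the number of free parameters, and define
\begin{equation}\label{eq:gamma}
\Gamma=\min\Big\{Kq,\;\; D\sqrt{q\log(1+K/D)},\;\; Dq\Big\}.
\end{equation}
\begin{itemize}
\item We prove a lower bound of order $\sqrt{\Gamma n}$ for all $n\ge Dq$. If $r\log(1+K/D)\le d_2$, it holds even when every action has rank one.
\item We prove an upper bound of order $\sqrt{\Gamma n}\log^{5/4}n$. It is a special case of a bound for any class of linear reward functions with small metric entropy.
\item For arbitrarily large adaptive sets of rank-one actions, we obtain regret $\tilde O(d^{3/2}r^{1/4}\sqrt n)$ in the square case. Thus the rate $d^{3/2}\sqrt{rn}$, which \citet{jun19} conjectured to be optimal for bilinear bandits, can be improved even against an adaptive adversary. \citet{jang21} had shown this for fixed action sets.
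\end{itemize}

\paragraph{Outline.} Section~\ref{sec:setting} defines the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} state the lower and upper bounds and explain how they arise, and Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app:related} reviews earlier work, and Appendix~\ref{app:rates} spells out the rates for square matrices. The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$ and identify matrices with vectors in $\R^D$, so that $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm. The orthogonal projection onto a subspace $F$ is $P_F$. For a subset $\mathcal S$ of the unit ball, $\mathcal N(\mathcal S,\varepsilon)$ is the smallest size of an $\varepsilon$-cover of $\mathcal S$ by points of the unit ball. For a distribution $\pi$ on a finite set, $\KL(\pi)$ is its relative entropy with respect to the uniform distribution. The relations $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ also hides powers of $\log n$.

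\section{Problem Setting}\label{sec:setting}

\subsection{Linear Bandits with Adaptive Action Sets}

An environment fixes a parameter $\Theta$ in the unit ball of $\R^D$. In round $t\in[n]$, it offers a non-empty set $\cA_t$ of at most $K$ points of the unit ball. The learner picks $A_t\in\cA_t$ and receives
\[
Y_t=\ip{A_t}{\Theta}+\eta_t .
\]
Given everything that precedes it, the noise $\eta_t$ has mean zero and is $1$-sub-Gaussian. The set $\cA_t$ may depend on $\Theta$, on the earlier rounds and on private randomness of the environment, as in \citet{jin26}. We assume that $n,K\ge2$, and $K=\infty$ stands for arbitrary compact action sets. The regret is
\[
R_n=\E\Big[\sum_{t=1}^n\Big(\max_{a\in\cA_t}\ip{a}{\Theta}-\ip{A_t}{\Theta}\Big)\Big].
\]

\subsection{Low-Rank Contextual Bandits}

In the low-rank problem, $\R^D=\R^{d_1\times d_2}$ and $\Theta$ has rank at most $r$. The learner knows $d_1,d_2,r,K$ and $n$. Nothing is assumed about the smallest non-zero singular value of $\Theta$ or the geometry of the action sets. We write $\fR_n(K)$ for the infimum over policies of the supremum of $R_n$ over environments.

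\subsection{Examples}

\paragraph{Rank-One Actions.} If an action is a pair of feature vectors $(x,z)$ with expected reward $x^\top\Theta z$, it corresponds to the matrix $xz^\top$. We write $\fR^{1}_n(K)$ for the minimax regret when all actions have rank at most one. The available pairs need not form a product set.

\paragraph{Unstructured Linear Bandits.} If $r=d_1$, the rank constraint is vacuous and $q=D$. Then $\sqrt{\Gamma n}$ is of order $K^{1/4}\sqrt{Dn}$ for $K\le D$, which is the rate found by \citet{jin26}.

\section{Minimax Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If $n\ge Dq$, then
\[
\fR_n(K)\gtrsim\sqrt{\Gamma n}\qquad\text{and}\qquad \fR^{1}_n(K)\gtrsim\sqrt{\min\{\Gamma,Dd_2\}\,n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We describe the idea here, ignoring constants. The rows are split into bands of $r$ rows, and $\Theta$ vanishes outside one secret band. Each band is split into cells of $w$ entries, and each cell of the secret band holds a random sign vector of norm $\Delta$. Time is divided into stages. In a stage, $G$ cells of each band are active, and each of them offers a list of about $w2^k$ candidate vectors as actions. One active cell of the secret band has its true vector planted in its list. All the other lists contain only decoys.

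Before offering a candidate, the adversary projects it away from two kinds of direction. The first kind consists of the posterior means of the cell, one for each possible stage at which the cell is planted. After this projection, the binary rewards are fair coin flips under every hypothesis about the secret band and the planting order. The learner therefore never finds out which cell is worth exploring. The second kind consists of the directions with a large posterior second moment. After this projection, a round yields only $O(\Delta^2/w)$ nats about the cell that was played.

A planted list then withstands $wk/\Delta^2$ plays of its cell. The same number of plays during a decoy stage costs a cell about $k$ of its $w$ nats, so we can afford $G\approx w/k$ stages. Altogether, each cell absorbs $w^2/\Delta^2$ rounds, and the $D/w$ cells sustain regret $\Delta$ for $Dw/\Delta^2$ rounds. The active cells must fit into a band, which requires $w^2/k\le q$. The choice $w\approx\sqrt{qk}$ gives the middle term of \eqref{eq:gamma}.

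\section{Matching Upper Bounds}\label{sec:upper}

\subsection{Method}

After the parameters, actions and rewards are discretised, the problem is a finite zero-sum game. Our policy is a minimax strategy of this game. By the minimax theorem, it is enough to bound the Bayesian regret of some policy for each prior over environments. We do this for Thompson Sampling, which draws a parameter from the posterior and plays its best available action.

The usual information-theoretic analysis charges the regret to information gained about a fixed random variable. Charging it to the parameter makes no use of the small value of $\log K$. Charging it to the optimal action fails because that action changes in every round. We instead charge part of the regret to a summary of the parameter that is chosen afresh in each round. For a posterior $\mu$ and a partition $\cP$ of the parameter set, let $H(\mu,\cP)$ be the entropy of the part that contains the parameter. Let $W(\mu,\cP)$ be the expected covariance of the parameter given that part. For $\kappa>0$, define
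\begin{equation}\label{eq:psi}
\Psi(\mu)=\min_{\cP}\Big\{\kappa H(\mu,\cP)+\log\det\big(I+nW(\mu,\cP)\big)\Big\}.
\end{equation}
This potential is at most $D\log(1+n)$, and nothing that the adversary reveals can increase it in expectation. Hence the total information gained about the minimising partitions is $\tilde O(D/\kappa)$, even though they change. Minimality also controls what the partition misses, since refining it by the optimal action costs at most $\log K$ nats. We show that the remaining regret has information ratio $O(\kappa\log K)$. The partitions are used only in the analysis.

\subsection{General Parameter Classes}

\begin{theorem}\label{thm:general}
Suppose that the parameter lies in a known set $\mathcal T$ and that all actions lie in a known set $\mathcal U$, both inside the unit ball of $\R^D$. Let
\[
m=\min\{K,D\},\quad h=\max\{1,\log\mathcal N(\mathcal T,n^{-2})\},\quad K_*=\max\big\{2,\min\{K,\mathcal N(\mathcal U,n^{-2})\}\big\}.
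\]
There is a policy that satisfies, in every environment,
\[
R_n\lesssim\sqrt{n\log n}\;\min\Big\{(mh)^{1/2},\ \big(mDh\log K_*\log n\big)^{1/4}\Big\}.
\]
\end{theorem}

The first term of the minimum is the familiar one. The second term is new. Up to logarithms, it is the geometric mean of the first term and $\sqrt D$.

\subsection{Low-Rank Matrices}

\begin{corollary}\label{cor:upper}
If $n\ge D$, then
\[
\fR_n(K)\lesssim\sqrt{\Gamma n}\,\log^{5/4}n\qquad\text{and}\qquad
\fR^1_n(\infty)\lesssim d_1^{1/2}d_2\,r^{1/4}\sqrt n\,\log^{5/4}n .
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:upper}. Together with Theorem~\ref{thm:lower}, they determine $\fR_n(K)$ up to a factor of order $\log^{5/4}n$ for all $n\ge Dq$. They do the same for $\fR^1_n(K)$ whenever $r\log(1+K/D)\le d_2$, since then $\Gamma\le Dd_2$.

\section{Discussion}\label{sec:disc}

We have characterised the joint effect of the rank and the number of actions on the minimax regret against an adaptive adversary. For polynomially large $K\ge D$, the rank enters through the factor $r^{1/4}$. Several questions are not answered by our results.

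\subsection{Fixed Action Sets}

For exponentially large $K$, Theorem~\ref{thm:lower} gives the rate $d^{3/2}\sqrt{rn}$ conjectured by \citet{lu21}. Their conjecture concerns a fixed action set, and we do not settle it. Our adversary must see the rewards in order to compute its projections.

\subsection{Very Large Sets of Rank-One Actions}

For square matrices, our bounds place $\fR^1_n(\infty)$ between $d^{3/2}\sqrt n$ and $d^{3/2}r^{1/4}\sqrt n$, up to logarithms. The lower bound stops improving when a cell no longer fits into one row. We do not know whether the factor $r^{1/4}$ is needed in this regime.

\subsection{Computation, Noise and Short Horizons}

Our policy solves a very large finite game and is not computationally efficient. Our lower bound uses rewards in $\{-1,1\}$, for which the mean determines the distribution. With Gaussian noise, the independence in Lemma~\ref{lem:hide} would no longer be exact. Finally, the condition $n\ge Dq$ keeps the hard parameter in the unit ball, and we make no claim of optimality for shorter horizons.

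\appendix

\section{Related Work}\label{app:related}

\subsection{Low-Rank Bandits}

\citet{jun19} introduced low-rank bilinear bandits. \citet{lu21} allowed general matrix actions and proved an upper bound of $\tilde O(d^{3/2}\sqrt{rn})$, together with a lower bound of order $dr\sqrt n$ on the unit ball. Their upper bound is stated for a fixed action set, but it rests on the conversion of \citet{abbasi12}, which permits adaptive sets. For fixed bilinear action sets, \citet{jang21} removed the dependence on the rank. \citet{lh21} and \citet{huang21} obtained better dependence on the dimension for Euclidean balls. \citet{kang22} and \citet{jang24} gave efficient algorithms whose $\sqrt n$ bounds depend on the smallest non-zero singular value and on the geometry of the actions.

\subsection{Contextual Bandits with Finitely Many Actions}

If the action sets are fixed in advance, linear bandits admit regret $\tilde O(\sqrt{Dn\log K})$ \citep{auer02,chu11,li19}. The closest work to ours is that of \citet{jin26}, who showed that adaptive action sets carry a polynomial price. That paper proves lower bounds of order $K^{1/4}\sqrt{Dn}$ for $K\le D$ and $D^{3/4}\sqrt n$ for polynomially large $K\ge D$, with nearly matching upper bounds. Our proofs do not use these results. Bounds of order $\sqrt{Khn}$ for reward classes of entropy $h$ are given by \citet{foster20} and \citet{zhang22}.

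\subsection{Techniques}

Our upper bound uses the information ratio of \citet{russo16} and the decoupling inequality behind its contextual versions \citep{zhang22,neu22}. Passing from Bayesian to minimax regret follows \citet{bubeck15} and \citet{ls19}. \citet{dong18} analyse Thompson Sampling through a fixed partition of the parameters, and \citet{eldan20} studies decompositions of measures that trade entropy for covariance. What we add is the use of the optimised trade-off \eqref{eq:psi} as a potential.

Our lower bound encodes a sequence of small bandit problems in a single parameter, a device used by \citet{chu11} and \citet{flynn26}. The updates \eqref{eq:update} below are a discrete form of stochastic localisation \citep{eldan13}, and \citet{klartag18} steers such a process with projections.

\section{Rates for Square Matrices}\label{app:rates}

Table~\ref{tab:rates} evaluates $\sqrt{\Gamma n}$ for $d_1=d_2=d$. In the first and last regimes, our lower bound shows that existing upper bounds are tight. The two middle regimes need both of our theorems.

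\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Number of actions & Minimax regret\\
\midrule
$2\le K\le d/r$ & $(Kdr)^{1/2}\sqrt n$\\
$d/r\le K\le d^2$ & $(Kd^3r)^{1/4}\sqrt n$\\
$d^2\le K\le e^{dr}$ & $(d^5r\log K)^{1/4}\sqrt n$\\
$e^{dr}\le K$ & $(d^3r)^{1/2}\sqrt n$\\
\bottomrule
\end{tabular}
\caption{Minimax regret for $n\ge d^3r$, up to powers of $\log n$.}\label{tab:rates}
\end{table}

Suppose that $K\ge d^2$ is polynomial in $d$. Two lower bounds were previously available. Matrices with a single non-zero entry give a $d^2$-armed bandit, and hence the bound $d\sqrt n$ \citep{acfs02}. Applying the result of \citet{jin26} to $r$ rows gives $(dr)^{3/4}\sqrt n$. For $r=d^\alpha$ with $0\le\alpha<1$, the true rate is polynomially larger than both, and polynomially smaller than the previous upper bound $d^{3/2}\sqrt n$. If the action sets are fixed in advance, the minimax regret is $d\sqrt n$ at every rank, up to logarithms. The price of adaptivity is therefore $(dr)^{1/4}$.

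\section{Proofs of the Lower Bounds}\label{app:lower}

Theorem~\ref{thm:lower} follows by optimising the parameters in the next result.

\begin{proposition}\label{prop:lower}
Let $n\ge Dq$, and let $N,G\ge1$ and $k\ge20$ be integers such that
\begin{equation}\label{eq:cond}
N\le d_1/r,\qquad 2000\,G^2k\le q,\qquad 5000\,NG^2k\,2^k\le K .
\end{equation}
Then $\fR_n(K)\ge\frac1{400}\sqrt{NGkq\,n}$. If also $1000\,Gk\le d_2$, the same bound holds for $\fR^1_n(K)$.
\end{proposition}

\subsection{The Hard Environment}

Set
\[
w=1000\,Gk,\qquad M=5w2^k,\qquad Q=\Big\lfloor\frac{q}{2Gw}\Big\rfloor,\qquad \ell=\Big\lfloor\frac n{QG}\Big\rfloor,\qquad \Delta^2=\frac{NGwk}{4000\,\ell}.
\]
By \eqref{eq:cond}, we have $Q\ge1$ and $q/4\le QGw\le q/2$. Since $n\ge QG$, we also have $\ell\ge n/(2QG)$. Let $\cV=\{-w^{-1/2},w^{-1/2}\}^w$.

\paragraph{The parameter.} Choose $N$ disjoint bands of $r$ rows. In band $i$, choose disjoint cells $(i,e,g)$ of $w$ entries each, for $e\in[Q]$ and $g\in[G]$. If $w\le d_2$, place each cell inside one row. This is possible because $r\lfloor d_2/w\rfloor\ge q/(2w)\ge QG$.

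Draw a uniform band $i^*\in[N]$ and, independently, a uniform permutation $\sigma$ of $[G]$. For each cell $c$ of band $i^*$, draw an independent uniform $V_c\in\cV$. Let $\Theta$ equal $\Delta V_c$ on these cells and zero elsewhere. Its rank is at most $r$, and
\[
\|\Theta\|^2=QG\Delta^2\le\frac{(NQGw)(QG\cdot Gk)}{2000\,n}\le\frac{Dq}{2000\,n}<1 .
\]
The rewards take values in $\{-1,1\}$ and have mean $\ip{A_t}{\Theta}$. By Hoeffding's lemma, the noise is $1$-sub-Gaussian.

\paragraph{The lists.} There are $Q$ epochs, each made of $G$ stages of $\ell$ rounds. In any remaining rounds, the only action is zero. During epoch $e$, the $NG$ cells $(i,e,g)$ are \emph{active}.

Each cell $c$ carries a distribution $\pi^c$ on $\cV$, which is initially uniform. At the start of stage $l$, each active cell $c$ receives a list $v^{c,l}_1,\dots,v^{c,l}_M$ of independent draws from the current $\pi^c$, with one exception. For the \emph{target} cell $c^*=(i^*,e,\sigma^{-1}(l))$, we draw a uniform index $J_{c^*}\in[M]$ and overwrite that entry of the list with $V_{c^*}$. Each list carries a distribution $\rho^{c,l}$ on $[M]$, which is initially uniform.

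\paragraph{The actions.} In each round of stage $l$, and for each active cell $c$, let $F^c\subset\R^w$ be the span of
\begin{enumerate}
\item[(a)] the vectors $\sum_v\pi^c(v)v$ and $\sum_j\rho^{c,l'}(j)v^{c,l'}_j$, for all $l'\le l$;
\item[(b)] the eigenvectors with eigenvalue above $100/w$ of $\sum_v\pi^c(v)vv^\top$ and of $\sum_j\rho^{c,l}(j)v_j^{c,l}(v_j^{c,l})^\top$.
\end{enumerate}
Both matrices in (b) have trace one, so $\dim F^c\le G+1+w/50\le w/25$. Cell $c$ offers the vectors $(I-P_{F^c})v_j^{c,l}$ for $j\in[M]$, viewed as matrices supported on $c$. In total there are at most $NGM\le K$ actions, each of norm at most one. They have rank at most one if $w\le d_2$.

When the learner plays an action $a$ of cell $c$ and receives the reward $Y$, we update
\begin{equation}\label{eq:update}
\pi^c(v)\leftarrow\pi^c(v)\big(1+\Delta Y\ip av\big),\qquad
\rho^{c,l'}(j)\leftarrow\rho^{c,l'}(j)\big(1+\Delta Y\ip a{v_j^{c,l'}}\big)\quad\text{for }l'\le l .
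\end{equation}
These remain probability distributions, because $\Delta<1$ and $a$ is orthogonal to the vectors in (a).

The \emph{record} at any moment consists of all lists, played actions and rewards so far. The distributions $\pi^c$ and $\rho^{c,l}$, the action sets and everything the learner has seen are functions of the record.

\subsection{Auxiliary Lemmas}

Fix any policy. The first lemma says that the record reveals nothing about the location of the target.

\begin{lemma}\label{lem:hide}
At every moment, the following statements hold conditionally on $(i^*,\sigma)$ and the record.
\begin{enumerate}
\item[(i)] For a cell $c$ of band $i^*$ whose vector has not yet been planted, $V_c$ has law $\pi^c$. If it was planted in stage $l$ of its epoch, then $V_c=v^{c,l}_{J_c}$ and $J_c$ has law $\rho^{c,l}$. These variables are independent across cells.
\item[(ii)] If the next entry of the record is a list for cell $c$, it consists of independent draws from $\pi^c$. If it is a reward, it is uniform on $\{-1,1\}$.
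\end{enumerate}
Consequently, the record is independent of $(i^*,\sigma)$.
\end{lemma}

\begin{proof}
Statement (i) holds initially. We assume it at some moment, and show that (ii) holds and that (i) survives the next entry of the record.

An action of the learner, or a list for a cell other than the target, is drawn from a distribution determined by the record. It does not change the conditional law of the hidden variables.

Next, consider the list of the target cell $c$. By (i), $V_c$ has law $\pi^c$. The probability that $J_c=j$ and that the list is $(v_1,\dots,v_M)$ is therefore $M^{-1}\prod_{j'}\pi^c(v_{j'})$. So the list has the stated law, and $J_c$ is uniform given the list. The other cells are unaffected.

Finally, consider the reward for an action $a$ of cell $c$. If $c$ is outside band $i^*$, the reward is uniform and independent of the hidden variables. Otherwise, it equals $y$ with probability $(1+\Delta y\ip a{V_c})/2$ given those variables. By (i), the conditional mean of $V_c$ is one of the vectors in (a), so this probability averages to $1/2$. Bayes' rule then multiplies the law of $V_c$ or $J_c$ by $1+\Delta y\ip a{V_c}$, which is the update \eqref{eq:update}. The other cells are again unaffected.

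This proves (i) and (ii). The conditional law of each new entry of the record does not depend on $(i^*,\sigma)$, which gives the last claim.
\end{proof}

The second lemma bounds the information that one round can yield.

\begin{lemma}\label{lem:leak}
Condition on the record just after an action of cell $c$ has been played in stage $l$. The update \eqref{eq:update} increases each of $\KL(\pi^c)$ and $\KL(\rho^{c,l})$ by at most $100\Delta^2/w$ in expectation.
\end{lemma}

\begin{proof}
Let $a$ be the action, put $z_v=\Delta\ip av$, and let $\pi$ and $\pi'$ be the values of $\pi^c$ before and after the update. The reward $Y$ is uniform by Lemma~\ref{lem:hide}, so $\E\pi'=\pi$. Using $\log(1+x)\le x$,
\[
\E\,\KL(\pi')-\KL(\pi)=\E\sum_v\pi(v)(1+Yz_v)\log(1+Yz_v)\le\sum_v\pi(v)z_v^2\le\frac{100\Delta^2}{w}.
\]
The last step holds because $\|a\|\le1$ and $a$ is orthogonal to the eigenvectors in (b). The same argument applies to $\rho^{c,l}$.
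\end{proof}

The third lemma shows that the projection can damage only a few entries of a list. Call $v\in\cV$ \emph{light} for a distribution $\pi$ if $\pi(v)\le2^{-w}e^{w/100}$.

\begin{lemma}\label{lem:list}
Let $v_1,\dots,v_M$ be independent draws from any distribution $\pi$ on $\cV$. With probability at least $1-e^{-w^2/25}$, the following holds for every subspace $F$ of dimension at most $w/25$. There are at most $5w$ indices $j$ for which $v_j$ is light and $\|P_Fv_j\|^2>1/2$.
\end{lemma}

\begin{proof}
We may assume that $F$ has dimension exactly $p=\lfloor w/25\rfloor$. By the volume bound, the set of $w\times p$ matrices with orthonormal columns contains a $1/5$-net, in operator norm, of size at most $11^{wp}\le e^{0.096w^2}$. Let $U$ be a net point close to an orthonormal basis of $F$. If $\|P_Fv\|^2>1/2$, then $\|U^\top v\|>2^{-1/2}-1/5>1/2$.

Fix $U$. Let $v$ be uniform on $\cV$, and let $\gamma$ be an independent standard Gaussian vector in $\R^p$. Since $\cosh x\le e^{x^2/2}$,
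\[
\E\, e^{w\|U^\top v\|^2/4}=\E\, e^{\sqrt{w/2}\,\ip{U\gamma}{v}}\le\E\, e^{\|\gamma\|^2/4}=2^{p/2}.
\]
By Markov's inequality, $\|U^\top v\|>1/2$ has probability at most $2^{p/2}e^{-w/16}\le e^{-0.048w}$. Hence a draw from $\pi$ is light and satisfies this inequality with probability at most $e^{-0.038w}$.

Since $w\ge20000$ and $k\le w/1000$, we have $M\le e^{0.01w}$. The probability that at least $5w$ of the draws have both properties is therefore at most $(Me^{-0.038w})^{5w}\le e^{-0.14w^2}$. A union bound over the net completes the proof.
\end{proof}

We also use a standard form of Fano's inequality, which follows from data processing. If a set $E$ contains at most a fraction $\delta<1$ of the points of a finite set, then every distribution $\pi$ on that set satisfies
\begin{equation}\label{eq:fano}
\pi(E)\le\frac{\KL(\pi)+\log2}{\log(1/\delta)} .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}

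Fix a round $t$ in stage $l$ of some epoch. For each active cell $c$, let $\pi_0^c$ be the value of $\pi^c$ at the start of the stage. Let $\rho^c$ and $F^c$ be the values of $\rho^{c,l}$ and $F^c$ at the start of round $t$.

A cell is not played before its epoch, and each round updates only one cell. Since $100\ell\Delta^2/w=NGk/40$, Lemma~\ref{lem:leak} gives
\[
\sum_{c\text{ active}}\E\,\KL(\pi_0^c)\le\frac{NG^2k}{40},\qquad \sum_{c\text{ active}}\E\,\KL(\rho^c)\le\frac{NGk}{40}.
\]
By Lemma~\ref{lem:hide}, the target $c^*$ is uniform among the $NG$ active cells and independent of the record. Therefore
\begin{equation}\label{eq:kl}
\E\,\KL(\pi_0^{c^*})\le Gk/40,\qquad \E\,\KL(\rho^{c^*})\le k/40 .
\end{equation}

Suppose that $\|P_{F^{c^*}}V_{c^*}\|^2>1/2$. Then one of the following three events occurs.
\begin{enumerate}
\item \emph{The vector $V_{c^*}$ is not light for $\pi_0^{c^*}$.} Such vectors form a fraction at most $e^{-w/100}=e^{-10Gk}$ of $\cV$. Just before the list is drawn, the conditional law of $V_{c^*}$ is $\pi_0^{c^*}$. By \eqref{eq:fano} and \eqref{eq:kl}, this event has probability at most $(Gk/40+\log2)/(10Gk)\le0.006$.
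\item \emph{The list of $c^*$ violates the conclusion of Lemma~\ref{lem:list}.} By Lemma~\ref{lem:hide}(ii), this event has probability at most $e^{-w^2/25}\le0.001$.
\item \emph{The list satisfies that conclusion, and $J_{c^*}$ is one of the exceptional indices for $F^{c^*}$.} These indices are determined by $c^*$ and the record, and they form a fraction at most $5w/M=2^{-k}$ of $[M]$. The conditional law of $J_{c^*}$ is $\rho^{c^*}$. By \eqref{eq:fano} and \eqref{eq:kl}, this event has probability at most $(k/40+\log2)/(k\log2)\le0.087$.
\end{enumerate}

The action $(I-P_{F^{c^*}})V_{c^*}$ is available in round $t$, and its expected reward is $\Delta(1-\|P_{F^{c^*}}V_{c^*}\|^2)$. This is always non-negative, and it is at least $\Delta/2$ with probability at least $0.9$. On the other hand, $\E\ip{A_t}{\Theta}=\E Y_t=0$ by Lemma~\ref{lem:hide}(ii). Summing over the rounds, the regret averaged over the environment is at least
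\[
0.45\,\Delta\, QG\ell=0.45\sqrt{\frac{NGk\cdot QGw\cdot QG\ell}{4000}}\ge0.45\sqrt{\frac{NGk\cdot (q/4)\cdot(n/2)}{4000}}\ge\frac{\sqrt{NGkq\,n}}{400}.
\]
Each value of $(i^*,\sigma,(V_c)_c)$ defines an admissible environment with a fixed parameter, and one of them gives at least this regret. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $K_0=10^5\cdot2^{20}$. First suppose that $K<K_0$ or $d_2<40000$, so that $\Gamma\lesssim q$. Give the $q$ entries in the first $r$ rows independent uniform values $\pm\Delta$, where now $\Delta=\frac14\sqrt{q/n}$. This parameter lies in the unit ball because $n\ge q^2$. For each of these entries in turn, offer its coordinate matrix and the negative of that matrix for $\lfloor n/q\rfloor$ rounds, with rewards in $\{-1,1\}$. Over those rounds, the relative entropy between the two signs is at most $5\Delta^2n/q=5/16$. By Pinsker's inequality, the learner errs in each round with probability at least $0.3$. The regret is then $\gtrsim\Delta n\gtrsim\sqrt{qn}$, and all actions have rank one.

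Now let $K\ge K_0$ and $d_2\ge40000$. We find parameters that satisfy \eqref{eq:cond} and $NGkq\gtrsim\Gamma$.

If $K/K_0<d_1/r$, take $N=\lfloor K/K_0\rfloor$, $G=1$ and $k=20$. Then $NGkq\gtrsim Kq\ge\Gamma$ and $1000\,Gk\le d_2$, so both claims follow.

Otherwise, take $N=\lfloor d_1/r\rfloor$ and put $K'=K/N$. Then $Nq\ge D/2$, $K'\ge K_0$ and $K'/q\ge K/D$. There are two cases.
\begin{itemize}
\item If $K'<3\cdot2^{20}q$, take $k=20$ and $G=\lfloor\min\{\sqrt{K'/K_0},\sqrt{q/40000}\}\rfloor$. Then \eqref{eq:cond} holds, and
\[
G\gtrsim\sqrt{K'}\ge\sqrt{qK/D}\ge\sqrt{q\log(1+K/D)}.
\]
\item If $K'\ge3\cdot2^{20}q$, take $k=\lfloor\min\{\log_2(K'/(3q)),\,q/2000\}\rfloor\ge20$ and $G=\lfloor\sqrt{q/(2000k)}\rfloor\ge1$. Then $5000\,NG^2k2^k\le\frac52Nq2^k\le K$, so \eqref{eq:cond} holds. Moreover,
\[
Gk\gtrsim\sqrt{qk}\gtrsim\min\big\{\sqrt{q\log(1+K/D)},\,q\big\}.
\]
\end{itemize}
In both cases $NGkq\gtrsim\Gamma$, which proves the bound on $\fR_n(K)$.

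If $1000\,Gk\le d_2$, the same parameters give the bound on $\fR^1_n(K)$. If not, replace them by $k'=\min\{k,\lfloor d_2/1000\rfloor\}$ and $G'=\min\{G,\lfloor d_2/(1000k')\rfloor\}$. This preserves \eqref{eq:cond}, and $d_2/2000\le G'k'\le d_2/1000$. Hence $NG'k'q\gtrsim Dd_2$, and Proposition~\ref{prop:lower} applies with rank-one actions. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

We first work in a \emph{finite model}. The parameter $\theta$ lies in a finite subset $\cH$ of the unit ball, with $\log|\cH|\le h$. Each action set consists of at most $K_*$ points of a fixed finite subset of the unit ball, and spans at most $m$ dimensions. The rewards lie in $\{-1,1\}$ and have mean $\ip{A_t}{\theta}$. A deterministic environment consists of a parameter and a map from histories to action sets.

Fix any prior on the deterministic environments. Let $\E_t$ denote conditional expectation given the history up to and including $\cA_t$. Let $\mu_t$ be the corresponding posterior of $\theta$, and let $\bar\theta_t$ be its mean. We write $\mu_{n+1}$ for the posterior after the last reward. Let $a_t(\theta')$ be the best action in $\cA_t$ for the parameter $\theta'$, with ties broken in a fixed order. Thompson Sampling plays $A_t=a_t(\theta_t)$ for a fresh sample $\theta_t\sim\mu_t$. Under $\E_t$, the action $A_t$ is independent of $\theta$ and has the same law as $A_t^*=a_t(\theta)$.

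\subsection{Auxiliary Lemmas}

The first lemma is the standard decoupling inequality.

\begin{lemma}\label{lem:decouple}
If $Z\in\R^D$ is a function of $\theta$ and the history up to $\cA_t$, then $\E_t\ip{A_t^*}{Z}\le\sqrt{m\,\E_t\ip{A_t}{Z}^2}$.
\end{lemma}

\begin{proof}
Let $S=\E_t[A_t^*A_t^{*\top}]$, and let $S^+$ be its pseudo-inverse. Almost surely, $A_t^*$ lies in the range of $S$. By the Cauchy--Schwarz inequality,
\[
(\E_t\ip{A_t^*}{Z})^2\le\E_t[A_t^{*\top}S^+A_t^*]\;\E_t[Z^\top SZ]=\operatorname{rank}(S)\,\E_t\ip{A_t}{Z}^2 ,
\]
and $\operatorname{rank}(S)\le m$.
\end{proof}

The second lemma controls the part of the parameter that a minimising partition does not explain.

\begin{lemma}\label{lem:residual}
Let $\theta\sim\mu$, and let $\cP$ attain the minimum in \eqref{eq:psi}. Put $\xi=\theta-\E[\theta\mid\cP]$ and $C=W(\mu,\cP)+I/n$. For every map $a:\cH\to\R^D$ that takes at most $K_*$ values,
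\[
\big(\E\ip{a(\theta)}{\xi}\big)^2\le\kappa\log K_*\cdot\E\big[a(\theta)^\top C\,a(\theta)\big].
\]
\end{lemma}

\begin{proof}
Let $\cP'$ be the refinement of $\cP$ by the level sets of $a$, and let $\zeta=\E[\xi\mid\cP']$. Then $H(\mu,\cP')\le H(\mu,\cP)+\log K_*$. By the law of total covariance, $W(\mu,\cP')=W(\mu,\cP)-\E[\zeta\zeta^\top]$. Since $\cP$ is a minimiser,
\[
\kappa\log K_*\ge\log\det C-\log\det\big(C-\E[\zeta\zeta^\top]\big)\ge\E[\zeta^\top C^{-1}\zeta].
\]
The last step applies $-\log(1-x)\ge x$ to the eigenvalues of $C^{-1/2}\E[\zeta\zeta^\top]C^{-1/2}$. The map $a$ is constant on the parts of $\cP'$, so $\E\ip{a(\theta)}{\xi}=\E\ip{a(\theta)}{\zeta}$. The claim now follows from the Cauchy--Schwarz inequality.
\end{proof}

Let $\cP_t$ attain the minimum in $\Psi(\mu_t)$, and define
\[
Z_t=\E_t[\theta\mid\cP_t]-\bar\theta_t,\qquad u_t=\E_t\ip{A_t}{Z_t}^2,\qquad v_t=\E_t\ip{A_t}{\theta-\bar\theta_t}^2 .
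\]
The third lemma bounds the sums of these variances.

\begin{lemma}\label{lem:sums}
We have $\sum_{t=1}^n\E u_t\le2D\log(1+n)/\kappa$ and $\sum_{t=1}^n\E v_t\le2h$.
\end{lemma}

\begin{proof}
Condition on the history up to $\cA_t$, and write $\mathrm I_t$ for mutual information under this conditioning. Fix a partition $\cP$, and let $\Lambda$ be the part that contains $\theta$. The posterior $\mu_{t+1}$ conditions further on $A_t$, $Y_t$ and $\cA_{t+1}$, and $A_t$ is independent of $\Lambda$. Hence
\begin{equation}\label{eq:drop}
H(\mu_t,\cP)-\E_tH(\mu_{t+1},\cP)\ge\mathrm I_t(\Lambda;Y_t\mid A_t)\ge\tfrac12\,\E_t\ip{A_t}{\E_t[\theta\mid\cP]-\bar\theta_t}^2 .
\end{equation}
The second step is Pinsker's inequality for variables in $\{-1,1\}$. Taking the partition into singletons and summing over $t$ proves the second claim.

By the law of total covariance, $\E_tW(\mu_{t+1},\cP)\preceq W(\mu_t,\cP)$. Since $\log\det$ is concave and increasing,
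\[
\E_t\log\det\big(I+nW(\mu_{t+1},\cP)\big)\le\log\det\big(I+nW(\mu_t,\cP)\big).
\]
Use $\cP_t$ as a candidate in the minimum that defines $\Psi(\mu_{t+1})$. Together with \eqref{eq:drop}, this gives
\[
\E_t\Psi(\mu_{t+1})\le\Psi(\mu_t)-\kappa u_t/2 .
\]
The potential is non-negative, and the partition with one part shows that $\Psi(\mu_1)\le D\log(1+n)$. Summing over $t$ proves the first claim.
\end{proof}

\subsection{Bounding the Bayesian Regret}

\begin{proposition}\label{prop:bayes}
For every prior in the finite model, the Bayesian regret of Thompson Sampling is at most
\[
\bar R=\min\Big\{\sqrt{2mhn},\ \ 2\sqrt n\,\big(2mD(2h+1)\log K_*\log(1+n)\big)^{1/4}\Big\}.
\]
\end{proposition}

\begin{proof}
Since $\E_t\ip{A_t}{\theta}=\E_t\ip{A_t^*}{\bar\theta_t}$, the conditional regret in round $t$ is $\delta_t=\E_t\ip{A_t^*}{\theta-\bar\theta_t}$. Lemma~\ref{lem:decouple} gives $\delta_t\le\sqrt{mv_t}$. The first bound follows from Lemma~\ref{lem:sums} and the Cauchy--Schwarz inequality.

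For the second bound, write $\theta-\bar\theta_t=Z_t+\xi_t$, where $\xi_t=\theta-\E_t[\theta\mid\cP_t]$. The matrix $W(\mu_t,\cP_t)$ is dominated by the covariance of $\mu_t$, so
\[
\E_t\big[A_t^{*\top}\big(W(\mu_t,\cP_t)+I/n\big)A_t^*\big]\le v_t+1/n .
\]
Applying Lemma~\ref{lem:decouple} to $Z_t$ and Lemma~\ref{lem:residual} to $\xi_t$, we obtain
\[
\delta_t\le\sqrt{mu_t}+\sqrt{\kappa\,(v_t+1/n)\log K_*}.
\]
By Lemma~\ref{lem:sums} and the Cauchy--Schwarz inequality,
\[
\sum_{t=1}^n\E\delta_t\le\sqrt{\frac{2mnD\log(1+n)}{\kappa}}+\sqrt{\kappa n(2h+1)\log K_*}.
\]
The policy does not depend on $\kappa$, so we may choose $\kappa$ to make the two terms equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

The finite model has finitely many deterministic policies and deterministic environments. By von Neumann's minimax theorem and Proposition~\ref{prop:bayes}, some mixture of deterministic policies has regret at most $\bar R$ in every deterministic environment. The same bound then holds in every environment with randomised action sets, as this is a mixture of deterministic ones. The learner has perfect recall, so by Kuhn's theorem its mixture is equivalent to a rule that assigns a distribution over actions to each history. Call this rule the \emph{finite policy}.

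Let $\varepsilon=n^{-2}$ and $B=1+2\sqrt{\log n}\ge2$. Take minimal $\varepsilon$-covers $\mathcal T'$ of $\mathcal T$ and $\mathcal U'$ of $\mathcal U$. We use the finite policy for the parameter set $\cH=\mathcal T'/B$ and for actions in $\mathcal U'$. In each round, our policy does the following.
\begin{enumerate}
\item It rounds each available action to a nearest point of $\mathcal U'$ and passes the rounded set to the finite policy.
\item It plays an available action that rounds to the point $x_t$ chosen by the finite policy.
\item It passes back a random sign whose mean is $Y_t/B$, clipped to $[-1,1]$.
\end{enumerate}
The rounded sets have at most $K_*$ points and span at most $m$ dimensions.

Fix an environment with parameter $\Theta$. Let $\Theta'\in\mathcal T'$ be within $\varepsilon$ of $\Theta$, and put $\theta=\Theta'/B$. Clipping changes the conditional mean of the sign by at most
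\[
\frac1B\int_{B-1}^\infty2e^{-s^2/2}\,\mathrm ds\le\frac{2e^{-(B-1)^2/2}}{B(B-1)}\le\varepsilon .
\]
Also, $|\ip{A_t}{\Theta}/B-\ip{x_t}{\theta}|\le2\varepsilon/B\le\varepsilon$. So, given the history seen by the finite policy, the sign is within total variation distance $\varepsilon$ of a sign with mean $\ip{x_t}{\theta}$.

Now define an environment of the finite model with parameter $\theta$. Given a history, it draws the next action set from the conditional law of the next rounded set in the process above, with an arbitrary choice on histories of probability zero. The two processes have the same transition kernels, except for those of the signs. The laws of their full histories are therefore within total variation distance $n\varepsilon=1/n$.

The regret of a history in the finite model lies in $[0,2n]$. Hence the expected regret of $x_1,\dots,x_n$ for the parameter $\theta$, on the rounded sets, is at most $\bar R+2$. Undoing the scaling and the rounding gives
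\[
R_n\le B(\bar R+2)+4n\varepsilon ,
\]
which implies the stated bound. \qed

\subsection{Proof of Corollary~\ref{cor:upper}}

A matrix of rank at most $r$ in the unit ball can be written as $UV^\top$, where $U\in\R^{d_1\times r}$ has operator norm at most one and $V\in\R^{d_2\times r}$ has Frobenius norm at most one. Covering these two balls at scale $\varepsilon/2$ gives an $\varepsilon$-cover of size at most $(1+4/\varepsilon)^{(d_1+d_2)r}$. Thus Theorem~\ref{thm:general} applies with $h\lesssim q\log n$.

Its first term gives $R_n\lesssim\sqrt{\min\{Kq,Dq\}\,n}\,\log n$. For the second term, considering the cases $K\le D$ and $K>D$ separately shows that
\[
m\log K\lesssim D\log(1+K/D)\log(eD).
\]
Since $\log(eD)\lesssim\log n$, we obtain $R_n\lesssim\big(D^2q\log(1+K/D)\big)^{1/4}\sqrt n\,\log^{5/4}n$. These two bounds prove the first claim.

For rank-one actions, the same covering bound with $r=1$ gives $\log K_*\lesssim d_2\log n$, whatever the size of the action sets. The second term of Theorem~\ref{thm:general} then gives
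\[
R_n\lesssim(D^2qd_2)^{1/4}\sqrt n\,\log^{5/4}n=d_1^{1/2}d_2\,r^{1/4}\sqrt n\,\log^{5/4}n ,
\]
which is the second claim. \qed

\end{document}
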